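\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Fast Multipole Method based reduction of polynomial transforms with rational recurrences to the FFT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider orthonormal polynomials whose recurrence coefficients $a_j^2$ and $b_j$ are rational functions of $j$ of bounded degree. After a set-up stage, whose cost is not counted, an $N$-term expansion is evaluated at $M$ arbitrary real nodes to normwise accuracy $\epsilon$ in $O(N\log N+(N+M)\log^5L)$ operations on $O(L)$-bit numbers. Here $L=\log((N+M)\kappa/\epsilon)$, and $\kappa$ measures the range of the coefficients and nodes. For $M=O(N)$ and polynomially bounded $\kappa/\epsilon$ the cost is $O(N\log N)$. Applications include Jacobi transforms with two large parameters, the Fourier transform on $SO(3)$, the $3j$ and $6j$ transforms, and the full Slepian basis.
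\end{abstract}

\section{Introduction}

Orthogonal polynomials take the place of exponentials in computations on the sphere and the rotation group, in the coupling of angular momenta, and in the analysis of band-limited sequences. Summing $N$ terms at $N$ nodes directly takes $O(N^2)$ operations. For exponentials, Dutt \& Rokhlin \cite{DR} and Gumerov \& Duraiswami \cite{GD} split this sum into one FFT and one application of the Fast Multipole Method (FMM). The cost is $O(N\log N+N\log\epsilon^{-1})$, so the price of accuracy is \emph{added} to that of the FFT. The same holds for Legendre polynomials \cite{AR}. Other transforms are named in \cite{GD} as a use for this splitting, and it is natural to ask how far it extends.

In the general methods, the price of accuracy \emph{multiplies} $N\log N$. The closest earlier work is that of Tygert \cite{Ty}, based on the eigensolver of Gu \& Eisenstat \cite{GE}. It treats any three-term recurrence, but runs an FMM on each of $\log N$ levels. It thus costs $O(N\log N\log\epsilon^{-1})$, which is $O(N\log^2N)$ at polynomial accuracy. Butterfly methods \cite{OWR,BCY} also pay for accuracy on each level. The algebraic methods \cite{DHR,PST} cost $O(N\log^2N)$ in exact arithmetic. For several classical families $O(N\log N)$ exact operations suffice \cite{BSS}, but that route passes through the exponentially ill-conditioned monomial basis.

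Here we obtain an additive bound, with logarithmic word length, for every recurrence with rational coefficients of bounded degree. No hypergeometric identity is used, and nothing is assumed about turning points or eigenvalue gaps. We count only the evaluation stage, which is repeated for each input. The main step merges $k$ blocks of the recurrence at once, using FFTs of length about $k$ and a bounded number of FMM passes. It is a Cooley--Tukey step with Cauchy matrices in place of twiddle factors, and it lowers the number of full FMM passes from logarithmic to doubly logarithmic.

\section{Formulation \& Solution}

Let $T$ be a real symmetric tridiagonal matrix of order $N\ge2$, with diagonal $b_0,\dots,b_{N-1}$ and off-diagonal $a_0,\dots,a_{N-2}>0$. We say that $T$ has \emph{degree at most $D$} if
\begin{equation}
a_j^2=A(j),\qquad b_j=B(j)
\end{equation}
for all but at most $D$ exceptional indices. Here $A$ and $B$ are real rational functions with numerators and denominators of degree at most $D$. Their coefficients are arbitrary and may depend on $N$. Define $P_{-1}=0$, $P_0=1$ and
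\[
a_jP_{j+1}(y)=(y-b_j)P_j(y)-a_{j-1}P_{j-1}(y).
\]
For real nodes $y_1,\dots,y_M$ put
\begin{equation}
K_{qj}=P_j(y_q)\Big(\sum_{l=0}^{N-1}P_l(y_q)^2\Big)^{-1/2}.
\end{equation}
The forward problem is multiplication by $K$, and the transposed problem is multiplication by $K^T$. If the nodes are the eigenvalues of $T$, then $K^T=K^{-1}$ is its eigenvector matrix. For $0<\epsilon\le1/2$ set
\begin{equation}
\kappa=\frac{\max(\|T\|,\max_q|y_q|)}{\min_ja_j},\qquad
L=\Big\lceil\log_2\frac{(N+M)\kappa}{\epsilon}\Big\rceil .
\end{equation}

An algorithm will be a \emph{circuit}: a weighted directed acyclic graph in which each non-input vertex holds the weighted sum of its predecessors. Its size, the number of edges and vertices, is the operation count. The graph and the weights are fixed in the set-up stage, and depend on $T$, the nodes and $\epsilon$.

\begin{theorem}\label{main}
Let $T$ have degree at most $D$. There is a circuit of size
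\begin{equation}\label{bound}
O\big(N\log N+(N+M)\log^5L\big)
\end{equation}
which, run in fixed-point arithmetic with $O(L)$ bits, returns $Kf$ with Euclidean error at most $\epsilon$ whenever $\|f\|_2\le1$. The same holds for $K^T$.

If DFTs of power-of-two length $R$ can be computed in $O(R\log^\gamma R)$ exact operations, where $0<\gamma\le1$, then in exact arithmetic the first term of \eqref{bound} can be replaced by $N\log^\gamma N$. The implied constants depend only on $D$ and $\gamma$.
\end{theorem}

For $M=O(N)$, the bound \eqref{bound} is $O(N\log N)$ as long as $\log(\kappa/\epsilon)\le\exp((\log N)^{1/5})$. The preprint \cite{OA} gives $\gamma=1-10^{-13}$ in exact complex arithmetic with unrestricted coefficients. By the second assertion this saving carries over to the whole class, e.g., when $M=O(N)$ and $\kappa/\epsilon=N^{O(1)}$. Our proof does not depend on \cite{OA}.

We scale so that $\min a_j=1$. Then $N$, $M$, $\|T\|$ and $|y_q|$ are at most $2^L$. We may also assume that $L$ exceeds any fixed constant.

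\textbf{Rounding Errors:} The \emph{sensitivity} between two vertices is the sum, over the paths joining them, of the products of the weights. A circuit is \emph{tame} if its size, weights and sensitivities have modulus at most $\Gamma=2^{O(L)}$. Its exact values for $\|f\|_2\le1$ are then at most $\Gamma^2$. Round the inputs, weights and products to multiples of $u$. While the computed values stay below $2\Gamma^2$, the local errors sum to $O(\Gamma^3u)$, so the error at any vertex is $O(\Gamma^4u)$. By induction over the vertices, $O(L)$ bits keep the total rounding error below $\epsilon/2$. It therefore suffices to build a tame circuit with error $\epsilon/2$ in exact arithmetic. Reversing the edges transposes a circuit and preserves size and tameness, so we treat only $K$.

We say that a matrix \emph{costs} $O(S)$ if, for each constant $c$, a tame circuit of size $O(S)$ reproduces its entries within $2^{-cL}$. The implied constants may depend on $c$. Costs add under direct sums. They also add under sums and products of boundedly many matrices with entries $2^{O(L)}$. The radix-two FFT is tame.

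\subsection{Multilevel FMM}

We need a tame FMM whose cost per point is polylogarithmic in $L$. The use of fast polynomial arithmetic for this purpose goes back at least to \cite{PRT}. We give proofs because the word length must be controlled for clustered points. The algorithms in the first lemma are classical \cite{BM,BLS}.

\begin{lemma}\label{poly}
Let $d=O(L)$, $s\le2^{O(L)}$ and $|z_1|,\dots,|z_s|\le1$. The following maps have exact tame circuits.

(a) For $s\le d$, the map from $(f_i)$ to the coefficients of $S$, where
\[
\sum_i\frac{f_i}{1-z_it}=\frac{S(t)}{Q(t)},\qquad Q(t)=\prod_i(1-z_it).
\]
The size is $O(s\log^22s)$.

(b) Evaluation at the $z_i$ of a polynomial of degree less than $d$, given by its coefficients or by its values at $d$ Chebyshev points. The size is $O((s+d)\log^22d)$.
\end{lemma}

\begin{proof}
For (a), use $S=S_1Q_2+S_2Q_1$ along a balanced binary tree, with precomputed denominators and FFT products. A step involving $s'$ points has weights and sensitivities $2^{O(s')}$. Along a branch these bounds multiply to $2^{O(s)}$.

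For (b), split the points into groups of at most $d$. The transpose of evaluation gives the first $d$ Taylor coefficients of $S/Q$. It requires (a) and one product with the truncated series $1/Q$, whose coefficients are at most $4^d$. Finally, Lagrange's formula writes the Chebyshev interpolant as the reversal of a numerator in (a), with barycentric weights of modulus at most $2^d$.
\end{proof}

\begin{lemma}\label{fmm}
Let $W$ be a $t\times s$ matrix satisfying
\[
(y_q-\mu_i)W_{qi}=g_{q1}h_{i1}+g_{q2}h_{i2},
\]
with real $y_q,\mu_i$. Suppose that $s$, $t$ and all these quantities have modulus at most $2^{CL}$, and that each $y_q$ is within $2^{-CL}$ of at most $C$ of the $\mu_i$. For fixed $C$, the matrix $W$ costs $O((s+t)\log^4L)$.
\end{lemma}

\begin{proof}
Sort all $s+t$ points and add $l\eta$ to the $l$th, where $\eta=2^{-C'L}$ and $C'$ is large. The points become $\eta$-separated. The kernel $1/(y-\mu)$ changes negligibly, except on the $O(t)$ pairs originally within $2^{-CL}$. It suffices to apply the Cauchy matrix of the new points. Two applications, with diagonal scalings, give $W$ outside the exceptional pairs, and one extra edge of weight $2^{O(L)}$ corrects each such pair.

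Cut the sorted list into consecutive groups of $L^4$ points, the last possibly smaller.

\emph{Different groups.} Cover the convex hull of each group by $O(L)$ subintervals, each no longer than its distance to the other hulls. On each, interpolate the kernel at $O(L)$ Chebyshev points, in both variables. The error decreases geometrically with the number of these points. By Lemma \ref{poly}, the transfers to and from them cost $O((s+t)\log^2L)$.

Each group now has $O(L^2)$ proxy points. Apply the multipole tree code to the proxies, with $O(L)$ dyadic levels, finest cells shorter than $\eta/2$, and $O(L)$ terms of
\begin{equation}\label{geo}
\frac1{y-\mu}=\frac1{y-x_c}\sum_{l\ge0}\Big(\frac{\mu-x_c}{\rho}\Big)^l\Big(\frac{\rho}{y-x_c}\Big)^l .
\end{equation}
Here $x_c$ and $\rho$ are the center and radius of a source cell. On each level a target uses the at most three cells that are not adjacent to its own but have an adjacent parent. This circuit has depth two and is tame. It takes $O(L^2)$ operations per proxy, hence $O(L^4)$ per group. Another $O(L^4)$ edges per group cancel its contributions between proxies of the same group. If there are at least two groups, the total is $O(s+t)$.

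\emph{One group.} We use a semi-separated decomposition, in the manner of \cite{Va}. Split the group into halves at a midpoint $x_0$ between consecutive points, and treat each half recursively. For the pairs on opposite sides of $x_0$, order the points by distance from $x_0$ and split them into a near half and a far half. Let $d_0$ be a distance between the two halves. The near points on one side lie in an interval of length $d_0$, at distance at least $d_0$ from the far points on the other side. Record these blocks, and recurse on the near half and on the far half, keeping $x_0$. Every pair occurs once, and every point lies in $O(\log^2L)$ blocks.

Up to transposition, each block has the form \eqref{geo} with $|\mu-x_c|\le\rho$ and $|y-x_c|\ge3\rho$. If it has at least $L$ points, truncate \eqref{geo} and use Lemma \ref{poly}(b) and its transpose. Otherwise form $S/Q$ by Lemma \ref{poly}(a), with $z_i=(\mu_i-x_c)/\rho$, and evaluate it at the points $\rho/(y-x_c)$. There $|Q|\ge(2/3)^L$. Either circuit is tame and takes $O(\log^2L)$ operations per point.
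\end{proof}

\begin{lemma}\label{nufft}
Let $2\le R\le2^{O(L)}$ be a power of two. Evaluation of $\sum_{l=0}^{R-1}c_le^{ilt}$ at $s\le2^{O(L)}$ points of $[-1,1]$ costs one DFT of length $R$ plus $O((R+s)\log^4L)$.
\end{lemma}

\begin{proof}
We use the factorization of \cite{DR,GD}. A diagonal scaling and a DFT give the values at $x_l=(2l+1)\pi/R-\pi$. The interpolation kernel has modulus at most one and equals
\[
-\frac{e^{iRt}+1}{R(e^{i(t-x_l)}-1)}
=-\frac{(e^{iRt}+1)\,e^{-i(t-x_l)/2}}{2iR\cos\frac t2\cos\frac{x_l}2\,\big(\tan\frac t2-\tan\frac{x_l}2\big)} .
\]
Here $\cos(x_l/2)\ge1/R$, and the points $\tan(x_l/2)$ are at least $\pi/R$ apart. Lemma \ref{fmm} applies.
\end{proof}

\subsection{Kernel Expansions}

A \emph{block} is now an interval $I$ of indices. Let $T_I$ be the corresponding principal submatrix and $U_I$ a real orthogonal matrix of its eigenvectors. We write $U_I^Tf$ for the transform of the restriction of $f$ to $I$. A vector $\psi\in\mathbb C^I$ is a \emph{wave of energy} $y\in\mathbb R$ if $(T_I-y)\psi$ vanishes except at the two ends of $I$. Eigenvectors of $T_I$ are waves, and so are the rows of $K$. The restriction of a wave to a smaller block is a wave.

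We will expand waves in eigenvectors by Lemma \ref{fmm}. This requires a bound on eigenvalue clusters, which comes from an estimate of Sonin type. For $\sigma=\pm1$ put
\begin{gather*}
V_j=a_{j-1}+a_j-\sigma(y-b_j),\\
z_j=\sigma^j\psi_j,\qquad w_j=a_{j-1}(z_j-z_{j-1}).
\end{gather*}
The recurrence becomes
\begin{equation}\label{leap}
w_{j+1}=w_j-V_jz_j,\qquad z_{j+1}=z_j+w_{j+1}/a_j .
\end{equation}

\begin{lemma}\label{transfer}
Suppose that $V_j\le3a_j$ and $a_j,V_j\in[1/G_0,G_0]$ on $n$ consecutive indices. Let $\tau$ be the sum of the total variations of $\log a_j$ and $\log V_j$ there. Then every product of consecutive steps \eqref{leap} has norm at most $G=CG_0e^{C\tau}$, where $C\ge1$ is absolute. If the $V_j$ are perturbed by complex numbers of modulus at most $\eta\le1/(2nG^2)$, these products change by at most $4nG^3\eta$.
\end{lemma}

\begin{proof}
Substitution shows that step $j$ preserves the real quadratic form
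\[
H_j(z,w)=w^2/a_j-V_jzw/a_j+V_jz^2 .
\]
Since $V_j\le3a_j$, the middle term is at most $\sqrt3/2$ times the sum of the other two. Hence $H_j$ is comparable to that sum, and $\log H_j$ has bounded derivatives in $\log a_j$ and $\log V_j$. The constraint is convex in these variables. Replacing $H_j$ by $H_{j+1}$ after each step therefore loses a total factor $e^{O(\tau)}$, which proves the first claim. A perturbed step differs from the original by at most $2G\eta$. Expanding the product bounds its change by $G((1+2G^2\eta)^n-1)\le4nG^3\eta$.
\end{proof}

\begin{lemma}\label{cluster}
There is $C=C(D)$ such that, for every block $I$ and real $y$, at most $C$ eigenvalues of $T_I$ lie within $2^{-CL}$ of $y$.
\end{lemma}

\begin{proof}
The functions $\sqrt{A(s)}$, $y-B(s)$ and $\sqrt{A(s-1)}+\sqrt{A(s)}\pm(y-B(s))$ are semialgebraic, of complexity bounded in terms of $D$. So each has $O(1)$ intervals of monotonicity. Also $|A'/A|\le1$ at distance at least $2D$ from the zeros and poles of $A$, so $a_{j-1}\le2a_j$ for all but $O(1)$ indices.

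We can therefore delete $O(1)$ indices, including $0$ and $N-1$, so that $I$ falls into $O(1)$ runs $J$ with the following properties. On each run, $\sigma(y-b_j)\ge0$ for a fixed $\sigma$, both $a_j$ and $V_j$ are monotone, and $V_j\le3a_j$. Moreover, either $V_j\le N^{-2}$ throughout the run or $V_j>N^{-2}$ throughout. By interlacing, each deletion changes the number of eigenvalues in an interval by at most one. It remains to treat one run.

In the first case, extend $\psi\in\mathbb R^J$ by zero. Since $a_j\ge1$ and $|J|+1\le N$,
\[
\sigma\psi^T(y-T_J)\psi=\sum a_j(z_{j+1}-z_j)^2-\sum V_jz_j^2\ge3N^{-2}\|\psi\|^2 .
\]
Thus $T_J$ has no eigenvalue near $y$.

In the second case, monotonicity gives $G=(\kappa N)^{O(1)}=2^{O(L)}$ in Lemma \ref{transfer}. Normalize the eigenvectors of $T_J$ to have first entry one. They then have the same initial data in \eqref{leap}. For large $C$, two of them with eigenvalues within $2^{-CL}$ of $y$ would be less than one apart. This is impossible for orthogonal vectors of norm at least one.
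\end{proof}

\begin{lemma}\label{query}
Let $\psi_1,\dots,\psi_s$ be waves on $I$, with $s$, their norms and the moduli of their energies at most $2^{O(L)}$. The map $U_I^Tf\mapsto(\psi_q^Tf)_{q\le s}$ costs $O((|I|+s)\log^4L)$.
\end{lemma}

\begin{proof}
The entries of the map are $\psi^Tv$, where $T_Iv=\mu v$. For a wave of energy $y$,
\begin{equation}
(y-\mu)\,\psi^Tv=\big((y-T_I)\psi\big)^Tv ,
\end{equation}
and the right side involves only the two end values of $v$. Apply Lemmas \ref{fmm} and \ref{cluster}.
\end{proof}

We call each number $\psi_q^Tf$ a \emph{query} to $I$. If $J$ is partitioned into blocks $J_r$, their \emph{merge} is the orthogonal map $(U_{J_r}^Tf)_r\mapsto U_J^Tf$. A binary merge costs $O(|J|\log^4L)$, since we can query both parts with each eigenvector of $T_J$ and add. This is the step of \cite{GE,Ty}, and by itself it gives $O(N\log N\log^4L)$. To remove the product we must merge $k$ blocks without making $k$ queries per eigenvector.

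\subsection{Truncation Errors}

A block $I$ of length $n$ and center $s_0$ is \emph{smooth} if on it
\[
a_j=a_*\alpha(j),\qquad b_j=b_*+a_*\beta(j).
\]
Here $a_*>0$ and $b_*\in\mathbb R$, and $\alpha,\beta$ are analytic for $|s-s_0|<2n$, real on the real axis, and satisfy $|\alpha-1|\le1/2$ and $|\beta|\le1$.

Let $J\subset I$ consist of $k\ge2$ consecutive blocks $J_0,\dots,J_{k-1}$ of length $m$, where
\begin{equation}\label{cond}
C_0kL\le m,\qquad C_0k^4m\le n
\end{equation}
and $C_0$ is a large absolute constant. Number $J$ from $0$. Shift and scale $T_J$ so that its first coefficients are $a_0=1$ and $b_0=0$. This changes neither eigenvectors nor waves. By Cauchy's estimate, the new coefficients extend to analytic functions with
\begin{equation}\label{slow}
|a'|,|b'|\le\frac2n,\quad |a-1|+|b|=O(h),\quad h=\frac{km}n\le\frac1{C_0k^3},
\end{equation}
for $|s|\le3km$. Let $\Theta=[1/k,\pi-1/k]$, and let $\Omega$ be its complex neighborhood of radius $1/(2k)$. On $\Omega$ we have $|\sin\theta|\ge1/(3k)$.

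The next lemma gives waves that cross $J$ with negligible reflection. It is a discrete WKB construction, carried to exponential accuracy by iteration on shrinking domains, as in averaging theory \cite{Ne}.

\begin{lemma}\label{wkb}
There are functions $\widetilde\psi_j(\theta)=\exp(ij\theta+\Lambda_j(\theta))$, $j\in J$, with $\Lambda_j$ analytic in $\Omega$, and for real $\theta\in\Omega$ waves $\psi(\theta)$ on $J$ of energy $2\cos\theta$, such that:

(a) $|\Lambda_j'|\le m$ within distance $1/(4k)$ of $\Theta$;

(b) for real $\theta$, $|\psi_j|=O(k^2)$ and $|\psi_j-\widetilde\psi_j|\le2^{-8L}$;

(c) every real unit wave of energy $2\cos\theta$ equals $\xi\psi(\theta)+\overline{\xi\psi(\theta)}$ with $|\xi|=O(k)$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $C_0$. For $u=u(s,\theta)$ define
\begin{gather*}
E[u](s)=a(s)e^{i\theta+u(s)}+a(s-1)e^{-i\theta-u(s-1)}+b(s)-2\cos\theta,\\
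\Psi u=u-E[u]/(2i\sin\theta).
\end{gather*}
Let $\|\cdot\|_\rho$ be the supremum over $|s|<\rho$ and $\theta\in\Omega$, where $\rho\le3km$. Suppose $u,\hat u$ are analytic with norms at most $\delta\le1$, and put $d=u-\hat u$. By \eqref{slow},
\begin{multline*}
E[u]-E[\hat u]=2i\sin\theta\,d(s)+e^{-i\theta}\big(d(s)-d(s-1)\big)\\
+O\big((h+\delta)\|d\|_\rho\big).
\end{multline*}
Cauchy's estimate for $d'$ gives, for $2\le\Delta<\rho$,
\[
\|\Psi u-\Psi\hat u\|_{\rho-\Delta}\le Ck(h+\delta+1/\Delta)\|d\|_\rho .
\]
Start with $u_0=0$ and set $u_{\nu+1}=\Psi u_\nu$. Then $|u_1|\le C_2kh$. Take $\delta=2C_2kh$ and $\Delta=C_1k$. If $C_1$ and $C_0$ are large, the factor above is at most $1/2$. By induction,
\[
\|u_{\nu+1}-u_\nu\|_{3km-(\nu+1)\Delta}\le2^{-\nu}C_2kh ,
\]
and all iterates are bounded by $\delta$. Stop at $\nu=\lfloor m/C_1\rfloor$, which is at least $16L$ for large $C_0$. For $|s|<km$, the function $u=u_\nu$ satisfies $|u|\le\delta$ and $|E[u]|\le2^{-16L}$.

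Put $\Lambda_j=\sum_{s=0}^{j-1}u(s,\cdot)$. Then $|\Lambda_j|\le km\delta$ in $\Omega$. On the smaller neighborhood, $|\Lambda_j'|\le4k^2m\delta=O(k^3hm)$, which is at most $m$ for large $C_0$. This proves (a).

The vector $\widetilde\psi$ solves the recurrence with $b$ replaced by $b-E[u]$. Let $\psi$ solve the original recurrence with the same first two values. For real $\theta$, choose $\sigma$ with $\sigma\cos\theta\ge0$. Then $V_j=2-2|\cos\theta|+O(h)$ lies between $1/(18k^2)$ and $3a_j$, and $\tau=O(k^2h)$. So Lemma \ref{transfer} holds with $G=O(k^2)$. It gives $|\psi_j|=O(k^2)$ and $|\psi_j-\widetilde\psi_j|=O(k^7m2^{-16L})$. As $km\le2^L$, this proves (b).

Finally, $\psi_0=1$, and $\psi_1=e^{i\theta+u(0)}$ has imaginary part at least $1/(6k)$. A wave is determined by its first two values, which gives (c).
\end{proof}

On a short window of energies, the part of $\psi$ lying in $J_r$ occupies only $O(L)$ Fourier modes, located near mode $rL$. Fix $\theta_c\in\Theta$ and write $\theta(t)=\theta_c+Lt/m$. Let $\chi$ be the convolution of the indicator of $[-3/2,3/2]$ with $L+1$ centered uniform densities of width $1/(L+1)$. This is Ehrenpreis's cutoff. It equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(l)}|\le(2L+2)^l$ for $l\le L$.

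\begin{lemma}\label{band}
There is a power of two $p=O(L)$ with the following property. For $j\in J_r$, let $S_j$ be the trigonometric polynomial with modes $-p,\dots,p-1$ that interpolates $\chi(t)e^{-irLt}\psi_j(\theta(t))$ at $2p$ equispaced points of $[-\pi,\pi)$. Then
\begin{equation}\label{trunc}
|\psi_j(\theta(t))-e^{irLt}S_j(t)|\le2^{-6L},\qquad -1\le t\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi(t)=e^{-irLt}\widetilde\psi_j(\theta(t))$. For complex $|t|\le3$, the point $\theta(t)$ is within $1/(4k)$ of $\Theta$ by \eqref{cond}. Since $|jL/m-rL|\le L$, Lemma \ref{wkb} gives
\[
|\varphi(t)|\le|\widetilde\psi_j(\theta_c)|\,e^{6L}\le2^{12L}.
\]
The formulas of Cauchy and Leibniz give $|(\chi\varphi)^{(L)}|\le2^{12L}(5L)^L$. So the $l$th Fourier coefficient of $\chi\varphi$ on $[-\pi,\pi]$ is at most $2^{12L}(5L/|l|)^L$. The interpolation error is at most twice the sum of these bounds over $|l|\ge p$. This is below $2^{-7L}$ if $p/L$ is a large enough constant. Replacing $\widetilde\psi$ by $\psi$ adds at most $(2p+1)2^{-8L}$.
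\end{proof}

\subsection{Complexity and Optimizations}

\begin{lemma}\label{merge}
Under \eqref{cond}, the merge of $J_0,\dots,J_{k-1}$ has a tame circuit with spectral-norm error at most $2^{-3L}$. It consists of $O(m/L)$ DFTs of length $O(kL)$ and $O(km\log^4L)$ other operations.
\end{lemma}

\begin{proof}
First consider the eigenvalues of $T_J$ outside $2\cos\Theta$. By \eqref{slow}, $T_J$ is within $k^{-2}$ of the matrix with $a=1$ and $b=0$, whose eigenvalues are $2\cos(\pi l/(km+1))$. By Weyl's inequality there are only $O(m)$ such eigenvalues. Query every $J_r$ with each of their eigenvectors, and add. This takes $O(m)$ queries per block, and it accounts for all turning points.

Cover $\Theta$ by $O(m/L)$ windows $|\theta-\theta_c|\le L/m$ with $\theta_c\in\Theta$. Assign each remaining eigenvalue to one window. By \eqref{trunc}, on that window $\psi(\theta(t))^Tf$ is approximated by
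\begin{equation}\label{sum}
F(t)=\sum_{r=0}^{k-1}e^{irLt}F_r(t),\qquad F_r(t)=\sum_{j\in J_r}f_jS_j(t).
\end{equation}
We evaluate this in three steps.
\begin{enumerate}
\item The $2p$ samples of $F_r$ are known multiples of queries to $J_r$. Over all windows, this makes $O(m)$ queries per block. We answer them together by Lemma \ref{query}.
\item An FFT of length $2p$ gives the coefficients of $F_r$. Shift them by $rL$ and add over $r$. This gives the $O(kL)$ coefficients of $F$, at a total cost $O(km\log L)$.
\item Evaluate $F$ at the points $t$ of the assigned eigenvalues by Lemma \ref{nufft}. This takes one DFT per window and $O(km\log^4L)$ other operations in all.
\end{enumerate}
The circuit with conjugate weights treats $\overline\psi$. Lemma \ref{wkb}(c) then gives $v^Tf$ for each remaining eigenvector $v$. The entries of $v$ are reproduced within $O(k2^{-6L})$, so the spectral-norm error is $O(k^2m2^{-6L})=O(2^{-4L})$. The construction has boundedly many layers, with entries $2^{O(L)}$. Hence it can be implemented tamely within the stated error.
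\end{proof}

\textbf{Choice of Radix:} We keep the exponent $\gamma$ in the counts below. Tameness refers to the ordinary FFT, for which $\gamma=1$.

Let $I$ be smooth, with length $n$ a power of two. Start from blocks of length $m=1$. On each level take the largest power of two $k\ge2$ allowed by \eqref{cond}, and apply Lemma \ref{merge}. If there is no such $k$, use binary merges. The latter happens only when $m<2C_0L$ or $n/m<16C_0$, that is, on $O(\log L)$ levels.

On the other levels put $X=\log_2(m/(C_0L))$ and $Y=\log_2(n/(C_0m))$. Then
\[
\log_2k=\lfloor\min(X,Y/4)\rfloor\ge\tfrac12\min(X,Y/4),\qquad X+Y\le\log_2n .
\]
A merge adds $\log_2k$ to $X$ and subtracts it from $Y$. While $X\le Y/4$, each level multiplies $X$ by at least $3/2$. Afterwards each level multiplies $Y$ by at most $7/8$. So there are $O(\log\log n)=O(\log L)$ such levels. Summing two geometric progressions gives $\sum\log^\gamma k=O(\log^\gamma n)$. One level takes $O(n\log^\gamma k+n\log^4L)$ operations. Hence $U_I^Tf$ is obtained in
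\begin{equation}\label{smoothcost}
O(n\log^\gamma n+n\log^5L)
\end{equation}
operations.

\textbf{Space Partitioning:} It remains to reduce $T$ to smooth blocks. We may assume $A\not\equiv0$, since otherwise $N\le D+1$. Let $Z\subset\mathbb C$ consist of the zeros and poles of $A$, those of $B'$ if $B'\not\equiv0$, the exceptional indices, and $N-1$. Then $|Z|=O(1)$.

Embed the indices in a dyadic interval of length less than $2N$. Call a dyadic subinterval of length $n$ \emph{free} if no point of $Z$ is within $C_3n$ of its center, where $C_3=C_3(D)$ is large. Bisect the intervals that are not free, down to single indices, and discard those containing no index. There are $O(1)$ non-free intervals of each length. Their binary merges therefore cost $O(N\log^4L)$ in total.

Let $I$ be a maximal free interval, of length $n$ and center $s_0$. Put
\[
a_*=\sqrt{A(s_0)},\qquad \ell=a_*/|B'(s_0)|\in(0,\infty].
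\]
For $|s-s_0|\le3n$, the logarithmic derivatives of $A$ and of a nonzero $B'$ are $O(D/(C_3n))$. Thus $\sqrt{A(s)}/a_*$ and $B'(s)/B'(s_0)$ are within $1/20$ of one. It follows that every sub-block of $I$ of length at most $\ell/4$ is smooth.

Let $n_1$ be the least power of two with $n_1\ge\min(n,\ell+L)$, and cut $I$ into pieces of length $n_1$. Each piece is reached from smooth blocks or single indices by $O(\log L)$ levels of binary merges. So \eqref{smoothcost} also bounds the cost of transforming all the pieces. If $n_1=n$, we are done with $I$.

Otherwise we merge all the pieces at once. Let $v$ be a unit eigenvector of $T_I$ with eigenvalue $\mu$. On $I$ we have $a_j\le1.05a_*$, and $b_j$ is monotone with steps at least $0.95a_*/\ell$. The set $\{j\in I:|b_j-\mu|<4a_*\}$ is thus an interval of $O(\ell+1)$ indices. It is nonempty by Gershgorin's theorem. Outside it the recurrence gives
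\[
|v_j|\le0.53\max(|v_{j-1}|,|v_{j+1}|),
\]
so $|v_j|\le0.53^d$ at distance $d$ from this set. Hence $v$ is supported on $O(1)$ pieces, up to entries below $2^{-6L}$. The merge needs $O(n)$ queries and costs $O(n\log^4L)$.

\begin{proof}[Proof of Theorem \ref{main}]
The maximal free intervals are disjoint. The construction above therefore computes the eigenvector transform of $T$ in $O(N\log^\gamma N+N\log^5L)$ operations. Implement each merge with spectral-norm error at most $2^{-3L}$.

The merges form a tree of depth $O(L)$, and each exact merge is orthogonal. So the total error is $O(L2^{-3L})$, and every product of consecutive computed levels has norm at most two. A sensitivity between vertices in different merges factors through such a product and the sensitivities inside those two merges. The whole circuit is therefore tame.

Finally, the rows of $K$ are unit waves, and Lemma \ref{query} gives $Kf$ in $O((N+M)\log^4L)$ more operations. This last map has norm at most $\sqrt M\le2^{L/2}$, so the total error is below $\epsilon/2$.

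The only long DFTs are those of Lemma \ref{merge}. Using the ordinary FFT for them proves \eqref{bound}, and using the assumed faster algorithm proves the second assertion. The latter also holds for $K^T$, because the DFT matrix is symmetric.
\end{proof}

\section{Applications}

\subsection{Jacobi polynomials and rotations}

For the orthonormal Jacobi polynomials, with $s=2j+\alpha+\beta$,
\[
b_j=\frac{\beta^2-\alpha^2}{s(s+2)},\qquad
a_{j-1}^2=\frac{4j(j+\alpha)(j+\beta)(j+\alpha+\beta)}{s^2(s^2-1)},
\]
apart from the usual exceptions for $a_0$ and $b_0$. Thus $D=4$. For $\alpha,\beta\ge-1/2$ and nodes in $[-1,1]$ we have $\kappa=O((3+|\alpha|+|\beta|)^2)$. Both parameters may therefore grow like any fixed power of $N$ without changing the order of \eqref{bound}. This is the case needed on the rotation group, where the algebraic method takes $O(n^3\log^2n)$ operations and requires stabilization \cite{PPV,HW}.

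\begin{corollary}
Sample functions of degree at most $n$ on $SO(3)$ on a grid of Euler angles, with $n+1$ Gauss--Legendre nodes in $\cos\vartheta$ and $2^{\lceil\log_2(2n+1)\rceil}$ equispaced nodes in each other angle. After set-up, the samples can be computed from the Fourier coefficients, and conversely, in
\[
O\big(n^3\log n+n^3(\log\log(n/\epsilon))^5\big)
\]
operations on $O(\log(n/\epsilon))$-bit numbers, for $n\ge2$. For inputs of norm at most one, the error is at most $\epsilon$. Coefficients are measured in the $L^2$ norm and samples in the quadrature norm.
\end{corollary}

\begin{proof}
Fix the orders $m,m'$. The vector of Wigner functions $\sqrt{2l+1}\,d^l_{mm'}(\vartheta)$, $\max(|m|,|m'|)\le l\le n$, is a multiple of the row of $K$ at $\cos\vartheta$ for the Jacobi parameters $|m-m'|$ and $|m+m'|$. Since $|d^l_{mm'}|\le1$, the multiplier has modulus at most $n+1$. Apply Theorem \ref{main} with accuracy $\epsilon/n^{O(1)}$ to the $O(n^2)$ pairs of orders; transforms of length one are trivial. Then apply FFTs in the other two angles. The quadrature is exact on products of two functions of degree at most $n$. So the weighted sampling map is an isometry, and its adjoint recovers the coefficients.
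\end{proof}

\subsection{Slepian sequences and angular momenta}

\begin{corollary}
Consider the following orthogonal matrices of order $N$:

(a) the matrix of all $N$ Slepian sequences, for any half-bandwidth $0<W<1/2$;

(b) the Clebsch--Gordan ($3j$) matrix for fixed $j_1,j_2,m$, and the recoupling ($6j$) matrix for fixed $j_1,j_2,j_3,j$, with quantum numbers at most $N^C$.

For each fixed $C$, after set-up, these matrices and their inverses can be applied to unit vectors with error $N^{-C}$ in $O(N\log N)$ operations on $O(\log N)$-bit numbers.
\end{corollary}

\begin{proof}
The Slepian sequences are the eigenvectors of the tridiagonal matrix with \cite{Sl}
\[
a_j=\tfrac12(j+1)(N-1-j),\qquad b_j=\tfrac14(N-1-2j)^2\cos2\pi W .
\]
Here $D=4$ and $\kappa=O(N)$. Up to signs, the matrices in (b) are the eigenvector matrices of the recurrences in \cite{SG}. In those recurrences $a_j^2$ and $b_j$ are fixed rational functions, with rational coefficients, of the half-integer quantum numbers. Hence $D=O(1)$ and $\kappa=N^{O(1)}$.
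\end{proof}

Part (a) gives every individual Slepian coefficient. The fast transform of \cite{Ka} approximates the projection onto the span of the leading sequences.

\section{Conclusions}

The splitting of a non-uniform Fourier transform into an FFT and an additive FMM correction extends to all three-term recurrences with rational coefficients of bounded degree. For $M=O(N)$ and polynomially bounded $\kappa/\epsilon$, evaluation takes $O(N\log N)$ operations on words of logarithmic length.

The set-up uses the roots of $O(1)$ polynomials, eigendecompositions of principal blocks of $T$, and the explicit constructions above. We have not proved a near-linear bound for it. The constants in our estimates are large, and the method has not been implemented.

\end{document}
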